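\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathscr{C}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tim}{time}
\DeclareMathOperator*{\avg}{avg}

\title{Costly Computation with Few Actions and Independent Sources:
Approximate Equilibria Exist at All but Boundedly Many Price Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the machine games of Halpern and Pass, players pay for computation, and a Nash equilibrium need not exist. Their existence theorems make randomization free. We allow all Turing machines and charge a price per unit for program size, running time, and coin tosses. Suppose that there are $m$ players with $k$ actions each and payoffs in $[0,1]$, and that their information consists of independent sources, each on its own tape and seen by a commonly known set of players. We show that an $\eps$-Nash equilibrium exists at every price outside a set of logarithmic measure $(k/\eps)^{O_m(1)}$. The bound depends neither on the number of types nor on how hard the payoffs are to compute. If a sequence of such games can be sampled in polynomial time, $m$, $k$, and $\eps$ are fixed, and there is a public random string, then polynomial-time players have an $\eps$-equilibrium on a set of input lengths of upper density at least $1-\eps$. For arbitrary priors, we bound the exceptional set of prices in two-player constant-sum games and in games with a mediator. When worst-case time is charged, the polynomial dependence on $k/\eps$ is necessary, and no bound holds for general priors, even with two players and two actions.
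\end{abstract}

\section{Introduction}

Three analysts must each decide whether to buy, sell, or stay out. All three can read a public report, each pair shares a data feed, and each has private files. Their profits depend on all the data and all three decisions, perhaps through quantities that are very hard to compute. Each analyst chooses a program to make her decision, and pays $\lambda$ for every state of the program and every step that it takes. Is there a choice of programs from which nobody gains much by deviating?

Nash's theorem does not say. A lottery over programs is itself a program, and it may cost far more than any of the programs among which it chooses. Moreover, once one analyst has settled on a program, another may profit by running a copy of it on the data they share and reacting to the result. The first then wants a larger program, and it is not clear where this ends.

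Questions of this kind were formalized by \citet{HP15}. They showed that a \emph{Bayesian machine game} may have no Nash equilibrium. They also proved existence for computable games with finitely many types in two cases: when outputs are bounded and all computation is free, and when the players can randomize for free over a finite set of machines. Randomization is also free in the model of \citet{BKK07}. \citet{HPR15} then showed that, if exponentially hard one-way functions exist, there is a game with exponentially many actions in which polynomial-time players have no approximate equilibrium. They asked which properties of a game guarantee that an equilibrium exists.

We give an existence theorem in which nothing is free. The idea is to look at all prices together. Measure a set $E$ of prices by $\mu(E)=\int_E d\lambda/\lambda$, which counts the orders of magnitude that it occupies. If types have $n$ bits, tabulating a classical equilibrium is in general cheap only when $\lambda$ is exponentially small in $n$. That leaves a range of prices whose measure is of order $n$. We show that the part of this range where existence fails is bounded independently of $n$.

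Throughout, there are $m$ players, each has $k$ actions, and payoffs lie in $[0,1]$. Call a game \emph{transparent} if the players' information consists of independent sources that can be accessed separately, and it is commonly known who sees which source. Independent private types are one example, and a single common input is another. So is the analysts' game, if the report, feeds, and files are independent. Our results are as follows.

\begin{itemize}
\item Every transparent game has an $\eps$-Nash equilibrium at all prices outside a set of measure $(k/\eps)^{c(m)}$ (Theorem~\ref{thm:main}). In this equilibrium nobody spends more than $\eps$ on computation. The payoffs are arbitrary, and need not even be computable. A bounded amount of dependence between the sources is also allowed.

\item The machines can find the equilibrium themselves. Fix $m$, $k$, and $\eps$, take a sequence of transparent games that can be sampled in polynomial time, and give the players a public random string. Then there is a polynomial-time $\eps$-equilibrium against all polynomial-time deviations, on a set of input lengths of upper density at least $1-\eps$ (Theorem~\ref{thm:poly}). No complexity assumption is used.

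\item For an arbitrary prior, the exceptional set of prices is still bounded in terms of $m$, $k$, and $\eps$ if the players have a suitable mediator, who knows nothing about their types. In two-player constant-sum games the mediator is not needed (Theorem~\ref{thm:med}).

\item If players pay for worst-case running time, the exceptional set of a transparent game can have measure $\Omega(k/\eps)$ (Theorem~\ref{thm:lower}). Without transparency it can be arbitrarily large, even with two players, two actions, and a fixed $\eps$ (Theorem~\ref{thm:tree}).
\end{itemize}

Two lines of work supply ideas for the proofs. The first concerns regularity lemmas. Refining a partition until no test improves on it is the method of \citet{FK99}, and \citet{TTV09} applied this kind of argument to efficient tests. The use of entropy as the potential follows \citet{Tao06}, and fixing some coordinates at random is how \citet{Ish06} regularizes hypergraphs. \citet{BGHKN23} show that loss minimization yields multicalibration for all but boundedly many network sizes, and \citet{DT25} construct simulators that fool tests larger than themselves. These are single-agent precursors of our use of exceptional scales. \citet{BEHR26} coarsen the observations in common-interest communication games. What is new here is a potential argument that ends the race described above, for Nash equilibrium in general-sum games with overlapping information.

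The second line concerns equilibrium in infinite games. \citet{AADDF23} find zero-sum and coarse correlated equilibria with boundedly many best-response queries, under a dimension condition. \citet{DDFG24} and \citet{PR24} obtain correlated equilibria from a tree of no-regret learners, which we adapt for our mediator. Our condition on dependent sources is modeled on the absolute continuity condition of \citet{MW85}. The information structure in Theorem~\ref{thm:tree} is inspired by the games without measurable approximate equilibria of \citet{ST17,ST22}.

\paragraph{Paper Outline}
Section~\ref{sec:frame} sets up the model and reduces existence to a statement about answering objections. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:poly} treats polynomial-time players, and Section~\ref{sec:med} treats mediators. Section~\ref{sec:neg} gives the two lower bounds, and Section~\ref{sec:concl} lists open problems.

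\section{A Game-Theoretic Framework with Prices for Computation}\label{sec:frame}

\subsection{Bayesian Games and Sources}

A \emph{game} $G$ has players $[m]=\{1,\dots,m\}$, each with action set $[k]$, where $m,k\ge2$. Nature draws a state $x$ from a distribution $P$ with finite support. The state determines the type $t_i$ of player $i$, which is a tuple of at most $2^m$ strings over a fixed finite alphabet. Player $i$'s payoff is $u_i(x,\vec a)\in[0,1]$. We write $V_i(\vec\sigma)$ for $i$'s ex ante expected payoff under the strategy profile $\vec\sigma$, before any charge for computation.

\begin{dfn}[Transparent game]
$G$ is \emph{$K$-transparent} if the state is a tuple $x=(x_S)_{S\subseteq[m]}$ of strings, called \emph{sources}; the type of $i$ is $t_i=(x_S)_{S\ni i}$; and $P\le K P'$ pointwise for some finitely supported distribution $P'$ under which the sources are independent. If $K=1$, we call $G$ \emph{transparent}.
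\end{dfn}

Thus $x_S$ is seen by exactly the players in $S$, and $x_\emptyset$ is nature's type. Suppose, for instance, that the sources are independent conditional on a hidden variable $\theta$ with $h$ values. Then $P(x)\le\prod_S\sum_\theta P(x_S\mid\theta)$, so the game is $K$-transparent with $K=h^{2^m}$.

\subsection{Machine Games with Prices}

A \emph{machine} is a Turing machine over a fixed alphabet. It has one read-only tape for each string of its type, a tape of uniformly random bits, and any number of work tapes. Each tape is one-way infinite, and its head starts on an end marker in cell $0$. A nonhalting state acts on one designated tape, and a halting state is labeled with an action. Let $|M|$ be the number of states of $M$. A \emph{view} $v$ consists of a type and a random string, and $\tim(M,v)\le\infty$ is the number of steps that $M$ takes on $v$. Reading a random bit takes a step.

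A complexity function $\cC_i$ is \emph{standard} if
\[
|M|+\tim(M,v)\ \le\ \cC_i(M,v)\ \le\ |M|+\sup_{v'}\tim(M,v'),
\]
where $v'$ ranges over the views of $i$ in the game. The left side charges for the time actually used. We call the right side the \emph{worst-case charge}.

\begin{dfn}[Machine game at a price]
Given standard complexity functions and $\lambda\in(0,1]$, $G_\lambda$ is the Bayesian machine game in which every machine is available and $i$'s utility is $u_i(x,\vec a)-\lambda\,\cC_i(M_i,v_i)$. A profile of machines is an \emph{$\eps$-Nash equilibrium} if no player can increase her expected utility by more than $\eps$ by choosing another machine. It is \emph{frugal} if, in addition, no player ever pays more than $\eps$.
\end{dfn}

As in \citet{HP15}, a player chooses one machine, and any mixing must be done by that machine. Their basic example explains why we need $\eps>0$.

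\begin{example}[Rock-paper-scissors]
A constant action has complexity $1$, and every machine that randomizes costs more. Since some constant action maximizes the payoff against any opponent, an exact equilibrium would have to be pure. So there is none, at any price.
\end{example}

Say that $M$ is \emph{$s$-bounded} if it has at most $s$ states and halts within $s$ steps whatever its tapes contain. Our results on existence at a price use two facts about machines.

\begin{itemize}
\item[(M1)] Fix the contents of some of the input and random tapes of $M$, and stop $M$ after $t$ steps, playing action $1$ if it has not halted. The resulting strategy is computed by a $C_m(|M|+t)$-bounded machine that does not use the fixed tapes, where $C_m\ge1$ depends only on $m$.
\item[(M2)] Run at most $q\ge1$ deterministic $s$-bounded machines. Then draw an action from a distribution that depends on their outputs and whose probabilities are multiples of $2^{-b}$. This is done by an $(O(qs)+k^{O(q)}2^b)$-bounded machine.
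\end{itemize}

For (M1), write the first $t$ symbols of each fixed tape, and a unary clock, on new work tapes. For (M2), run the machines in turn on separate work tapes, rewinding the input in between, and finish with a decision tree.

\subsection{Objections and Revisions}

An \emph{$\eta$-objection} to a profile $\vec\sigma$ is a pair $(i,d)$, where $d$ is a deterministic machine that is $s$-bounded for some $s$, such that
\[
V_i(d,\vec\sigma_{-i})>V_i(\vec\sigma)+\eta .
\]
Imagine an arbitrator who proposes a profile and revises it whenever somebody objects. She may use the objections as subroutines in later proposals.

\begin{dfn}[Revision rule]
An \emph{$(\eta,B,C)$-revision rule} for $G$ proposes a profile of machines, and makes a new proposal each time it is given an $\eta$-objection to its current one, so that
\begin{enumerate}
\item no sequence of more than $B$ successive objections is possible; and
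\item for every $s\ge1$, if the objections so far are all $s$-bounded, then the machines currently proposed are $Cs$-bounded.
\end{enumerate}
\end{dfn}

Each objection can spoil only a bounded range of prices. Above that range it is too expensive to use, and below it the revised proposal is nearly free.

\begin{lemma}\label{lem:price}
Let $0<\eps\le1/2$, and suppose that $G$ has an $(\eps/4,B,C)$-revision rule. There is a union $E$ of at most $B+1$ intervals, with
\[
\mu(E)\le(B+1)\ln(48\,C\,C_m/\eps^2),
\]
such that $G_\lambda$ has a frugal $\eps$-Nash equilibrium for all $\lambda\in(0,1]\setminus E$ and all standard complexity functions.
\end{lemma}

\begin{proof}
Let $\vec M^0$ be the first proposal, and let $s_0=1$. Given $\vec M^r$, let $s_{r+1}$ be the least integer $s\ge s_r$ for which $\vec M^r$ has an $s$-bounded $\eps/4$-objection. Give that objection to the rule to obtain $\vec M^{r+1}$. If there is no objection, set $s_{r+1}=\infty$ and stop; this happens for some $r\le B$. The machines in $\vec M^r$ are $Cs_r$-bounded. Put $\alpha=6C_m/\eps$ and
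\[
E=\bigcup_{r:\,s_r<\infty}\Bigl(\frac{\eps}{8Cs_r},\ \frac{\alpha}{s_r}\Bigr].
\]
This set satisfies the stated bound.

Take $\lambda\in(0,1]\setminus E$, and let $r$ be the least index with $\lambda>\alpha/s_{r+1}$. Then $\lambda\le\alpha/s_r$, so $\lambda\le\eps/(8Cs_r)$. Hence each player pays at most $\eps/4$ in $\vec M^r$. Also $s_r\le\alpha/\lambda<s_{r+1}$, so $\vec M^r$ has no $(\alpha/\lambda)$-bounded objection.

Consider a deviation $M$. If its expected charge exceeds $1$, its utility is negative, and it gains at most $\eps/4$. Otherwise, its size and expected running time are at most $1/\lambda$. By Markov's inequality, stopping it after $\lceil4/(\eps\lambda)\rceil$ steps changes its payoff by at most $\eps/4$. Now fix its random tape so as to maximize its payoff. By (M1), the result is deterministic and $(\alpha/\lambda)$-bounded, so it is not an objection. Thus $M$ gains at most $\eps/2$ in payoff, and it saves at most $\eps/4$ in charges.
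\end{proof}

\section{A Sufficient Condition for the Existence of Approximate Equilibrium}\label{sec:main}

\begin{thm}\label{thm:main}
For every $m$ there is a constant $c(m)$ with the following property. Let $G$ be a $K$-transparent game with $m$ players and $k$ actions, and let $0<\eps\le1/2$. There is a finite union $E$ of intervals with
\[
\mu(E)\le(kK/\eps)^{c(m)}
\]
such that $G_\lambda$ has a frugal $\eps$-Nash equilibrium for all $\lambda\in(0,1]\setminus E$ and all standard complexity functions.
\end{thm}

In the equilibrium, each player computes a short summary of her type, and then plays a classical equilibrium of the game in which only the summaries are known. An objection shows that some summary omits useful information. If that information concerns the payoffs, we add it to the summary. This cannot happen often, because the payoff table has bounded entropy.

The difficulty is that the information may concern another player's summary. Adding it then gives the other player something new to predict. We avoid this by keeping a summary for every \emph{coalition}. When one player can predict another, we extract the reason from the sources that they share, and give it to both. Such a revision passes information only to larger coalitions, and this is what makes the process end.

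We first treat transparent games. Fix $\eta\in(0,1)$, and put $\delta=\eta^2/2^{m+1}$. Entropy and mutual information are measured in nats.

\subsection{Summary Games}

For $J\subseteq[m]$, let $x^J=(x_S)_{S\supseteq J}$ be the sources seen by every member of $J$. Thus $x^{\{i\}}=t_i$, and the sources common to $x^J$ and $x^{J'}$ are those of $x^{J\cup J'}$. For each nonempty $J$ we keep a list of \emph{features}, which are deterministic $[k]$-valued functions of $x^J$. The lists start out empty. Let $Z_J$ be the random tuple of values of the features in the list of $J$.

Let $U=(U_{i,\vec a})\in\{0,1\}^{mk^m}$ be a random table with $\E[U_{i,\vec a}\mid x]=u_i(x,\vec a)$, obtained, for example, by randomized rounding. Paying the players according to $U$ changes no expected payoff. Put
\[
Z_\emptyset=U,\qquad Z=(Z_J)_{J\subseteq[m]},\qquad Z_{>J}=(Z_{J'})_{J'\supsetneq J},\qquad Y_i=(Z_J)_{J\ni i}.
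\]
Player $i$ can compute $Y_i$ from her type. The \emph{potential} of $J$ is
\[
\Phi_J=H(Z_J\mid Z_{>J}).
\]

The \emph{summary game} is the finite Bayesian game with state $Z$, types $Y_i$, and payoffs $U$. By Nash's theorem, it has an equilibrium. Let $b=\lceil\log_2(8mk/\eta)\rceil$. Rounding each mixed action to multiples of $2^{-b}$ moves it by at most $k2^{-b}$ in total variation, and so gives an $\eta/4$-equilibrium. Our rule proposes any $\eta/2$-equilibrium $\vec\sigma$ of the summary game whose probabilities are multiples of $2^{-b}$. (The slack is used in Section~\ref{sec:poly}.)

\subsection{Answering an Objection}

Let $(i,d)$ be an $\eta$-objection to $\vec\sigma$. Let $J$ be a coalition, possibly empty, with $i\notin J$, and let $y$ be an assignment of values to the sources outside $x^J$. The \emph{$(J,y)$-revision} does the following, using the lists as they stand before the revision.
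\begin{itemize}
\item It fixes the sources outside $x^J$ to $y$ in $d$, and appends the resulting feature to the list of $J\cup\{i\}$.
\item For each $J'$ incomparable with $J$ under inclusion, it fixes those sources to $y$ in every feature of $J'$, and appends the results to the list of $J\cup J'$.
\end{itemize}
Each new feature depends only on the sources permitted for its list. Only the lists of strict supersets of $J$ change.

\begin{lemma}\label{lem:drop}
There is a coalition $J\not\ni i$ such that, if $y$ is drawn from the prior, the $(J,y)$-revision lowers $\Phi_J$ by at least $2\delta$ in expectation.
\end{lemma}

\begin{proof}
Let $D=d(t_i)$. Let $D'$ be drawn, with fresh randomness, from the conditional distribution of $D$ given $Y_i$. Playing $D'$ is a strategy in the summary game, so it gains at most $\eta/2$. Define
\[
\varphi(a,Z)=\sum_{\vec a_{-i}}U_{i,(a,\vec a_{-i})}\prod_{j\ne i}\sigma_j(a_j\mid Y_j)\in[0,1].
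\]
Then $\E\varphi(D,Z)-\E\varphi(D',Z)>\eta/2$, so the distributions of $(D,Z)$ and $(D',Z)$ are more than $\eta/2$ apart in total variation. Their relative entropy is $I(D;Z\mid Y_i)$. By Pinsker's inequality,
\[
I(D;Z\mid Y_i)\ge\eta^2/2 .
\]

List the $2^{m-1}$ coalitions that do not contain $i$ as $J_1,J_2,\dots$, in order of nonincreasing size. By the chain rule, there is some $J=J_l$ with
\[
I(D;Z_J\mid Y_i,Z_{J_1},\dots,Z_{J_{l-1}})\ge\eta^2/2^m=2\delta .
\]
Every strict superset of $J$ occurs in the conditioning, since it either contains $i$ or precedes $J$. No subset of $J$ occurs there. So the conditioning consists of $Z_{>J}$ and some of the $Z_{J'}$ with $J'$ incomparable with $J$. Let $W$ consist of $D$ and all the $Z_{J'}$ with $J'$ incomparable with $J$. By the chain rule again,
\[
H(Z_J\mid Z_{>J},W)\le\Phi_J-2\delta .
\]

If $J=\emptyset$, then $W=D$ and there is nothing to fix, so we are done. Otherwise, let $X$ be the tuple of sources outside $x^J$, and let $W_y$ be the function of $x^J$ obtained from $W$ by setting $X=y$. The variables $Z_J$ and $Z_{>J}$ are functions of $x^J$, which is independent of $X$. Hence
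\[
\E_y\,H(Z_J\mid Z_{>J},W_y)=H(Z_J\mid Z_{>J},W,X)\le H(Z_J\mid Z_{>J},W).
\]
The $(J,y)$-revision replaces $Z_{>J}$ by $(Z_{>J},W_y)$ and leaves $Z_J$ unchanged. So the left side is the expected new value of $\Phi_J$.
\end{proof}

Our rule performs any $(J,y)$-revision that lowers $\Phi_J$ by at least $\delta$. We say that the revision is \emph{charged to} $J$.

\begin{lemma}\label{lem:count}
Let $A=mk^m/\delta$ and $B=(2A)^{2^m}$. In every run of the rule, there are at most $B$ revisions and at most $B$ features.
\end{lemma}

\begin{proof}
Consider any finite run. For $0\le j\le m$, let $F_j$ be the number of features appended to lists of coalitions of size at most $j$, and let $R_j$ be the number of revisions charged to such coalitions. Note that $F_0=0$.

Potentials are nonnegative. Initially $\Phi_\emptyset\le mk^m$, and the others are $0$. Appending a feature to the list of $J$ raises $\Phi_J$ by at most $\ln k$, and raises no other potential. Therefore $\delta R_j\le mk^m+F_j\ln k$, and so
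\[
R_j\le A(1+F_j).
\]

Now consider a feature appended to the list of a coalition of size at most $j+1$. That coalition strictly contains the coalition $J$ that was charged, so $|J|\le j$. The feature comes either from the objection or from the list of some $J'$ incomparable with $J$. In the second case $J'\subsetneq J\cup J'$, so $|J'|\le j$. Thus at most $R_j$ revisions append such features, and each appends at most $1+F_j$ of them. It follows that
\[
F_{j+1}\le R_j(1+F_j)\le A(1+F_j)^2 .
\]
The numbers $p_j=2A(1+F_j)$ therefore satisfy $p_0=2A$ and $p_{j+1}\le p_j^2$. Both $R_m$ and $F_m$ are at most $p_m\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $G$ is transparent. Fixing sources twice is the same as fixing a larger set of sources once. So every feature is obtained from a single objection by one application of (M1). If the objections are $s$-bounded, the features are $2C_ms$-bounded. By (M2) and Lemma~\ref{lem:count}, we have an $(\eta,B,C)$-revision rule with $\ln C=O_m(B\ln k)$.

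Now let $G$ be $K$-transparent, with $P\le KP'$. Let $G'$ be the transparent game with prior $P'$ and payoffs $u_i(x,\vec a)P(x)/(KP'(x))\in[0,1]$, taken to be $0$ where $P(x)=0$. The expected payoffs of any profile in $G'$ are $1/K$ times those in $G$. So the rule for $G'$ with $\eta=\eps/(4K)$ is an $(\eps/4,B,C)$-revision rule for $G$. Lemma~\ref{lem:price} gives $\mu(E)=O_m(B^2\ln k)$. Since $kK/\eps\ge4$, this is at most $(kK/\eps)^{c(m)}$ for a suitable $c(m)$.
\end{proof}

\section{Machines That Compute Their Own Equilibrium}\label{sec:poly}

The machines of Theorem~\ref{thm:main} are tailored to the game, and nobody pays for finding them. \citet{HP15} single out this feature of their framework as a problem for further work. For polynomial-time players, the search can be made part of the equilibrium strategy.

A sequence $(G_n)$ of transparent games with the same $m$ and $k$ is \emph{samplable} if a probabilistic polynomial-time algorithm, given $1^n$, outputs the sources of $G_n$ together with a payoff table $U$ as in Section~\ref{sec:main}. The sampler may use secrets that it does not output. For example, the public source may be a product of two primes, and the payoffs may depend on the factors. So a player need not be able to evaluate her own payoffs.

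Each machine now also receives $1^n$ and a tape holding an infinite \emph{public random string}. This string is the same for all players and is independent of the game. Deviating machines may read it too. There is no price in this section; instead, all machines must run in time polynomial in $n$.

\begin{thm}\label{thm:poly}
Let $(G_n)$ be a samplable sequence of transparent games, played with a public random string, and let $\eps\in(0,1)$. There are a profile $\vec M$ of probabilistic polynomial-time machines and a set $N\subseteq\mathbb N$ of upper density at least $1-\eps$ such that, for every player $i$ and every probabilistic polynomial-time machine $M'$,
\[
V_i(M',\vec M_{-i})\le V_i(\vec M)+\eps\quad\text{in $G_n$, for all but finitely many }n\in N .
\]
\end{thm}

The machines look for objections by enumerating programs, in the manner of \citet{Lev73}. They know only $\eps$, the sampler, and one constant that tells them when to stop looking. The proof does not say how to compute that constant.

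\begin{proof}
Let $\eta=\eps/8$, and take $\delta$, $b$, and $B$ from Section~\ref{sec:main}. For each $n\ge2$ we simulate the revision rule in phases $c=1,2,\dots$. Phase $c$ takes its randomness from the public string, starting beyond position $n^c$ and beyond all bits used earlier. Each estimate below uses $n$ fresh samples from the sampler. To make a proposal, we estimate the distribution of $Z$ and choose, by exhaustive search, a profile with $b$-bit probabilities whose estimated maximum regret in the summary game is least.

Phase $c$ begins by forming \emph{candidates}. For each player, each of the first $n$ machines in a standard enumeration, and each of $n$ freshly drawn strings of $n^c$ private coins, there is one candidate. It is the deterministic strategy that runs that machine for $n^c$ steps with those coins and the actual public string, playing action $1$ if the machine has not halted. A candidate cannot reach the public bits that are used to test it.

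We then estimate the gain of every candidate against the current proposal. If no estimate exceeds $2\eta$, the phase ends. Otherwise we treat one such candidate $(i,d)$ as an objection. For each $J\not\ni i$ we sample $n$ assignments $y$, and we perform the $(J,y)$-revision with the largest estimated drop in $\Phi_J$. We make a new proposal and test the candidates again. After $B$ revisions in total, no more are made.

\medskip\noindent\emph{Accuracy.}
A revision turns $F$ features into at most $2F+1$. So each estimate concerns a random variable whose number of values is bounded independently of $n$. For fixed $c$, the first $c$ phases take polynomial time and make polynomially many estimates. By Hoeffding's inequality and the continuity of entropy, all these estimates are within any prescribed constant of the truth with probability $1-o(1)$.

The drop in a potential is bounded by a constant. Hence, for the coalition given by Lemma~\ref{lem:drop}, a random $y$ gives a drop of at least $3\delta/2$ with probability bounded away from $0$, and with probability $1-o(1)$ one of the sampled assignments does so. It follows that, with probability $1-o(1)$, the first $c$ phases are a legal run of the rule, and at the end of each phase none of its candidates gains more than $3\eta$. This remains true if the limit of $B$ revisions is reached, since then no $\eta$-objection exists.

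\medskip\noindent\emph{When to stop.}
For $c<c'$, let $p_n(c,c')$ be the probability that there is a revision in phases $c+1,\dots,c'$. Let $N(c,c')=\{n:p_n(c,c')\le\eps/4\}$. We claim that, for some $c$, all the sets $N(c,c')$ have upper density at least $1-\eps$. If not, there are $c_0<c_1<\cdots$ such that the complement of each $N(c_j,c_{j+1})$ has lower density greater than $\eps$. For all $n$ and $r$ we have $\sum_{j<r}p_n(c_j,c_{j+1})\le B$. Averaging over $n\le X$ and letting $X\to\infty$ gives $r\eps^2/4\le B$ for all $r$, a contradiction.

Fix such a $c$. Choose $X_1<X_2<\cdots$ with $|N(c,c+j)\cap[X_j]|\ge(1-\eps-1/j)X_j$, and let
\[
N=\bigcup_{j\ge1}\bigl(N(c,c+j)\cap[X_j]\bigr).
\]
Then $N$ has upper density at least $1-\eps$. The sets $N(c,c')$ decrease with $c'$, so each contains all but finitely many elements of $N$. Machine $M_i$ runs the first $c$ phases and plays its part of the resulting proposal, using private coins for the final draw. All players compute the same proposal.

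\medskip\noindent\emph{Deviations.}
Given $M'$, choose $c'>c$ such that $M'$ halts within $n^{c'}$ steps for large $n$. Condition on the public bits that precede those used in phase $c'$. This determines both the proposal played and the strategy of $M'$. Let $g\le1$ be the conditional gain of $M'$.

If $g>4\eta$, then at least an $\eta$ fraction of the private coin strings give a gain above $3\eta$. For large $n$, the machine $M'$ is among the first $n$ machines. So, with probability $1-o(1)$, some candidate of phase $c'$ gains more than $3\eta$ against the proposal played. Apart from an event of probability $o(1)$, that proposal is then revised by the end of phase $c'$. Thus $\Pr[g>4\eta]\le p_n(c,c')+o(1)$. For large $n\in N$ we get $\E g\le\eps/2+\eps/4+o(1)\le\eps$.
\end{proof}

The conclusion differs from the equilibrium notion of \citet{HPR15} in using a public string and in omitting some lengths. One should not expect to keep all lengths. A player might be asked to guess a hard-core bit of a puzzle with $c(n)\log n$ unknown bits, where $c(n)$ takes every value infinitely often. If the puzzles are exponentially hard, every polynomial-time machine is beaten infinitely often by a slower one.

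\section{Arbitrary Priors and Mediators}\label{sec:med}

We now drop all assumptions on the prior. The mediator that we use is very limited. It receives no messages, and it sends each player one private signal, independent of the state. The signal appears on an extra input tape, and reading it is charged like any other computation. A mediated game is thus a game in which each type has one more component, and Lemma~\ref{lem:price} applies to it.

\begin{thm}\label{thm:med}
For all $m$, $k$, and $0<\eps\le1/2$, there are a number $T$ and a mediator such that the following holds. For every game $G$ with $m$ players and $k$ actions, there is a set $E$ with $\mu(E)\le T$ such that, for all $\lambda\in(0,1]\setminus E$ and all standard complexity functions,
\begin{enumerate}
\item[(a)] $G_\lambda$ with the mediator has a frugal $\eps$-Nash equilibrium; and
\item[(b)] if $m=2$ and $u_1+u_2=1$, then $G_\lambda$ itself has a frugal $\eps$-Nash equilibrium.
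\end{enumerate}
\end{thm}

The proof runs the tree of learners of \citet{DDFG24} and \citet{PR24} on estimated payoffs, and uses objections to correct the estimates. We need the standard guarantee for exponential weights \citep[Theorem~2.2]{CL06}: with a suitable learning rate, on any sequence of $Q$ reward vectors in $[0,1]^k$, its average reward is at least that of the best fixed action minus $\sqrt{\ln k/(2Q)}$.

\begin{proof}
Let $\eta=\eps/8$. Choose powers of two $L$ and $Q$ with $1/L\le\eta/4$ and $\sqrt{\ln k/(2Q)}\le\eta/8$. Regard the strings over $[Q]$ of length at most $L$ as the nodes of a tree, and order the leaves lexicographically. The mediator draws a uniform leaf $\ell$ and independent uniform $h_1,\dots,h_m\in[L]$. It sends player $i$ the prefix $\ell|h_i$ of length $h_i$.

\medskip\noindent\emph{The proposal.}
Player $i$ has a \emph{stock} of features of $t_i$, initially empty. For each leaf $\ell$ there is a sublist of this stock, whose values we denote by $Z_i^\ell$. We define the strategy $\sigma_i^w$ that $i$ plays on signal $w$, together with two $[0,1]^k$-valued functions of $t_i$.
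\begin{itemize}
\item $g_i^\ell(t_i)$ is the vector of expected payoffs of $i$'s actions, given $t_i$, when each other player $j$ independently plays $\avg_{h\in[L]}\sigma_j^{\ell|h}$.
\item $\hat g_i^\ell=\E[g_i^\ell\mid Z_i^\ell]$. For a node $w$, $\hat g_i^w$ is the average of $\hat g_i^\ell$ over the leaves below $w$.
\item For a child $wq$ of $w$, $\sigma_i^{wq}(t_i)$ is the distribution that exponential weights plays after seeing $\hat g_i^{w1}(t_i),\dots,\hat g_i^{w(q-1)}(t_i)$. It is rounded, to within $\eta/8$ in total variation, to dyadic probabilities of a fixed precision.
\end{itemize}
These definitions proceed by induction on the leaves, because $\sigma_i^{\ell|h}$ depends only on leaves that precede $\ell$. Each $\sigma_i^w$ is a function of the features in $i$'s stock.

\medskip\noindent\emph{The revision.}
Let $(i,d)$ be an $\eta$-objection in the mediated game. Let $d^w$ be $d$ with its signal fixed to $w$, and identify actions with unit vectors. Then
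\begin{equation}\label{eq:gain}
\avg_{\ell,h}\ \E\bigl\langle d^{\ell|h}-\sigma_i^{\ell|h},\,g_i^\ell\bigr\rangle>\eta .
\end{equation}
For $0\le h\le L$, put $v_h=\avg_{|w|=h}\E\max_a\hat g_i^w(a)\in[0,1]$. For $h\ge1$, clearly $\avg_{|w|=h}\E\langle d^w,\hat g_i^w\rangle\le v_h$. Applying the regret bound at each type and each node of depth $h-1$ gives $\avg_{|w|=h}\E\langle\sigma_i^w,\hat g_i^w\rangle\ge v_{h-1}-\eta/4$. So if $g_i^\ell$ is replaced by $\hat g_i^\ell$, the left side of \eqref{eq:gain} is at most $(v_L-v_0)/L+\eta/4\le\eta/2$. Hence there are a leaf $\ell$ and a prefix $w=\ell|h$ with
\[
\E\langle d^w-\sigma_i^w,\ g_i^\ell-\hat g_i^\ell\rangle>\eta/2 .
\]
Add $d^w$ to $i$'s stock, and replace $i$'s sublist at $\ell$ by her whole stock.

This leaves unchanged all the vectors at earlier leaves, all the $g_j^\ell$, and all the $\hat g_j^\ell$ with $j\ne i$. Let $\tilde g$ be the new value of $\hat g_i^\ell$. Since $d^w-\sigma_i^w$ is a function of the new sublist, the last inequality holds with $\tilde g$ in place of $g_i^\ell$. As $\|d^w-\sigma_i^w\|_2\le\sqrt2$, the Cauchy--Schwarz inequality and the orthogonality of martingale increments give
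\[
\E\|\tilde g\|_2^2-\E\|\hat g_i^\ell\|_2^2=\E\|\tilde g-\hat g_i^\ell\|_2^2>\eta^2/8 .
\]
Consider the vector, indexed by the leaves, with entries $\lfloor8\eta^{-2}\sum_j\E\|\hat g_j^\ell\|_2^2\rfloor$. It increases lexicographically at each revision. So there are at most $B=(1+8mk/\eta^2)^{Q^L}$ revisions, each adding one feature. By (M1) and (M2), applied for each signal, this is an $(\eta,B,C)$-revision rule with $C$ depending only on $m$, $k$, and $\eps$. Lemma~\ref{lem:price} proves (a).

\medskip\noindent\emph{Constant-sum games.}
Let $\bar\sigma_i$ be the strategy in which $i$ draws her own signal privately and then follows the mediated proposal. We propose $(\bar\sigma_1,\bar\sigma_2)$. A strategy that ignores its signal earns the same against the mediated proposal as it does against this one.

Suppose that player $1$, say, has a $2\eta$-objection $d$, and let $v$ be her payoff in the mediated proposal. If $V_1(d,\bar\sigma_2)>v+\eta$, then $d$ is an $\eta$-objection in the mediated game. Otherwise $V_1(\bar\sigma_1,\bar\sigma_2)<v-\eta$, so $V_2(\bar\sigma_1,\bar\sigma_2)>1-v+\eta$. Now $\bar\sigma_2$ is a mixture of pure strategies that are functions of player $2$'s stock. One of these is an $\eta$-objection in the mediated game, and we can revise without adding any feature. Either way, the mediated rule makes a revision. This gives a $(2\eta,B,C')$-revision rule for $G$, with $C'$ depending only on $k$ and $\eps$. Lemma~\ref{lem:price} proves (b).
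\end{proof}

\section{Games without Approximate Equilibria}\label{sec:neg}

Both results in this section use the worst-case charge. They rest on the fact that a machine of complexity $c$ cannot read beyond cell $c$ of a tape.

\subsection{The Size of the Exceptional Set}

The first game is a priced version of the largest-integer game used by \citet{HPR15}. It shows that, for two players and $K=1$, only the exponent in Theorem~\ref{thm:main} can be improved.

\begin{thm}\label{thm:lower}
There is a constant $\kappa>0$ such that, for all $k\ge1/\kappa$ and $0<\eps\le\kappa$, some transparent game with two players and $k$ actions has no $\eps$-Nash equilibrium under the worst-case charge on a set of prices of measure at least $\kappa k/\eps$.
\end{thm}

\begin{proof}
Let $L=\lfloor(k-1)/2\rfloor$, $Q=\lfloor1/(400\eps)\rfloor$, and $\gamma=1/100$. Choose integers $\Lambda_1<\dots<\Lambda_Q$, each sufficiently large in terms of $L$, $Q$, and its predecessors. The public source is a uniform $q\in[Q]$. Each private source has an independent uniform bit $\beta_{p,j}$ in cell $N_{p,j}=\lceil\Lambda_p(3/2)^j\rceil$, for $p\in[Q]$ and $j\in[L]$, and a padding symbol elsewhere.

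A player either passes or bids some $j\in[L]$ and guesses her own bit $\beta_{q,j}$. Any spare action is a pass. A pass counts as a bid of $0$ and pays $0$. A wrong guess pays $-3$. A correct guess pays $1$ if the bid exceeds the opponent's, and $0$ otherwise. Rescaling the payoffs to $[0,1]$ divides errors and prices by $4$, so it suffices to rule out $(\gamma/Q)$-equilibria with these payoffs.

Fix $p$, and suppose that $\nu=Q\lambda$ lies in $[2/N_{p,L},\,\gamma/\Lambda_p]$. Take a $(\gamma/Q)$-equilibrium, with complexities $c_1,c_2$ and with expected payoffs $W_1,W_2$ conditional on $q=p$. Comparison with always passing gives $\lambda c_i\le2$, so $c_i\le QN_{p,L}$. Thus, when $q>p$, the relevant bits are out of reach and the equilibrium machines earn at most $0$. A deviator can read $q$, pass if $q>p$, and play an exact best response if $q<p$, all for an additional complexity of at most $\Lambda_p$. Consequently, if a machine of complexity $c'$ earns $W'$ for player $i$ conditional on $q=p$, then
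\begin{equation}\label{eq:auction}
W'-\nu c'\le W_i-\nu c_i+2\gamma .
\end{equation}

We apply this three times. First, passing gives $\nu c_i\le W_i+3\gamma$. Since $W_1+W_2\le1$, we get $\nu(c_1+c_2)\le1+6\gamma$, and in particular $c_i<N_{p,L}$.

Second, call a bid $j$ by player $i$ a \emph{bluff} if $N_{p,j}>c_i$. A bluff earns at most $-1$ in expectation, and relabeling halting states turns bluffs into passes at no cost. So, given $q=p$, each player bluffs with probability at most $2\gamma$.

Third, player $i$ can bid the least $j$ with $N_{p,j}>c_{3-i}$ and read the required bit. This has complexity at most $\frac32c_{3-i}+2\Lambda_p$, and earns at least $1-2\gamma$. Adding \eqref{eq:auction} for the two players gives
\[
2-12\gamma\le1+\tfrac12\nu(c_1+c_2)\le\tfrac32+3\gamma,
\]
which is false. We have found $Q$ disjoint intervals of prices without an equilibrium, each of measure at least $L\ln(3/2)-\ln200$.
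\end{proof}

\subsection{Uncertainty about Who Sees What}

In the next game, too, the players see overlapping sets of independent random labels. But they do not know how the two sets are aligned.

\begin{thm}\label{thm:tree}
There is an $\eps_0>0$ such that, for every $T$, some game with two players and two actions has no $\eps_0$-Nash equilibrium under the worst-case charge throughout an interval of prices of measure at least $T$.
\end{thm}

We first show that, in this game, a best response must always look one level deeper. Let $\tau$ be an infinite $r$-ary tree whose nodes carry independent uniform labels in $\{\pm1\}^{2r}$. The root is at level $0$. Write $(s_1,\dots,s_r,s_1',\dots,s_r')$ for its label and $\tau_1,\dots,\tau_r$ for the subtrees at its children. Given $[-1,1]$-valued functions $f_1,f_2$ of such a tree, put
\[
y_i(\tau)=\frac1{\sqrt r}\sum_{j=1}^r\bigl(s_jf_{3-i}(\tau_j)+s_j'\bigr),\qquad
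R_i=\E\bigl[\,|y_i|-f_iy_i\,\bigr]\ge0 .
\]

\begin{lemma}\label{lem:chaos}
For a sufficiently large constant $r$, if $f_1$ and $f_2$ depend on only finitely many levels, then $\max(R_1,R_2)>10^{-6}$.
\end{lemma}

\begin{proof}
We use the Berry--Esseen theorem in one and two dimensions \citep{Ben03}. For a normalized sum of $r$ independent, identically distributed, centered, uniformly bounded vectors whose covariance matrix is bounded below, the probability of each convex set is within $O(r^{-1/2})$ of its Gaussian value.

Let $\gamma=10^{-3}$, and suppose that $R_1,R_2\le\gamma^2$. The summands of $y_i$ are centered and have variance in $[1,2]$. So $\Pr[|y_i|\le\gamma]\le\gamma$ for large $r$. Set $\sgn0=1$. Since $|y_i|-f_iy_i=|y_i|\,|f_i-\sgn y_i|$,
\begin{equation}\label{eq:close}
\|f_i-\sgn y_i\|_2^2\le4\gamma+2R_i/\gamma\le6\gamma<1/144 .
\end{equation}

Let $\tau^h$ be $\tau$ with the labels at all levels $h,h+1,\dots$ drawn afresh, and let $\Delta_h(f)=\|f(\tau)-f(\tau^h)\|_2$. We claim that
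\begin{equation}\label{eq:grow}
\Delta_h(f_{3-i})\ge1/3\quad\text{implies}\quad\Delta_{h+1}(\sgn y_i)\ge1/2 .
\end{equation}
To see this, put $y_\pm=(y_i(\tau)\pm y_i(\tau^{h+1}))/2$. The two trees have the same root label, and their subtrees form $r$ independent copies of the pair $(\tau,\tau^h)$. So $(y_+,y_-)$ is a normalized sum of the kind described above. The variance of $y_+$ lies in $[1,2]$, and that of $y_-$ is $\Delta_h(f_{3-i})^2/4\ge1/36$. Their covariance is $\E[f_{3-i}(\tau)^2-f_{3-i}(\tau^h)^2]/4=0$. Hence, for large $r$,
\[
\Pr[|y_-|>|y_+|]\ge\frac2\pi\arctan\frac1{\sqrt{72}}-O(r^{-1/2})\ge\frac1{16}.
\]
On this event $y_i(\tau)$ and $y_i(\tau^{h+1})$ have opposite signs, which proves \eqref{eq:grow}.

We also have $\Delta_0(\sgn y_i)\ge1/2$, because $y_i$ is symmetric, $\Pr[y_i=0]\le\gamma$, and $\tau^0$ is independent of $\tau$. By \eqref{eq:close}, $\Delta_h(f_i)\ge\Delta_h(\sgn y_i)-1/6$. Induction now gives $\Delta_h(f_i)\ge1/3$ for both $i$ and all $h$. But $\Delta_h(f_i)=0$ for large $h$.
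\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Take $r$ from Lemma~\ref{lem:chaos}, and let $\eps_0=10^{-6}/(80\sqrt r)$. Nature draws a labeled tree with levels $0,\dots,L+1$, a uniform $j\in[r]$, and a uniformly chosen player, the \emph{senior}. The senior sees levels $0,\dots,L$. The other player, the \emph{junior}, sees the subtree $\tau_j$. Each sees a uniformly labeled tree with levels $0,\dots,L$, so neither learns her role. Actions are $\pm1$. If the senior plays $a$ and the junior plays $a'$, the senior gets $\frac12+\frac14a(s_ja'+s_j')$ and the junior gets $\frac12$.

A type is written on one tape, with level $h$ starting at cell $N_h=\lceil\Lambda(1+\eps_0)^h\rceil$ and with padding between the levels. Here $\Lambda$ is an integer that is sufficiently large in terms of $r$ and $L$.

Let $3/N_L\le\lambda\le\eps_0/(2\Lambda)$. Suppose that there is an $\eps_0$-equilibrium, with complexities $c_1,c_2$ and mean actions $f_1,f_2$. Comparison with a constant machine gives $\lambda c_i\le2$, so neither machine reaches level $L$. Therefore, if player $i$ uses a strategy with mean action $f$, her payoff is
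\[
\frac12+\frac{\E[fy_i]}{8\sqrt r}.
\]

Let $h\le L$ be the least level with $N_h>c_{3-i}$. Then $f_{3-i}$ depends only on levels less than $h$, so $y_i$ depends only on levels $0,\dots,h$. Player $i$ can play $\sgn y_i$ by moving right one cell per step and storing these levels in her finite control. For large $\Lambda$, this has complexity at most $N_h+\Lambda-1\le(1+\eps_0)c_{3-i}+2\Lambda$. The equilibrium condition gives
\[
\frac{R_i}{8\sqrt r}+\lambda c_i\le(1+\eps_0)\lambda c_{3-i}+2\lambda\Lambda+\eps_0\le\lambda c_{3-i}+5\eps_0 .
\]
When we add the two inequalities, the charges cancel. We get $R_1+R_2\le80\sqrt r\,\eps_0=10^{-6}$, contradicting Lemma~\ref{lem:chaos}. The interval of prices has measure at least $L\ln(1+\eps_0)-\ln(6/\eps_0)$, which exceeds $T$ for large $L$.
\end{proof}

One bit of information repairs this game. Suppose that each type begins by saying who is senior. Then the junior can play $+1$, and the senior can best-respond after reading only the root label. This has complexity at most $2\Lambda$, so it is an $\eps_0$-equilibrium throughout the interval.

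\section{Conclusion}\label{sec:concl}

In a transparent game, the number of price scales at which costly computation destroys approximate equilibrium is bounded in terms of the accuracy and the numbers of players and actions. At the remaining prices, there is an approximate equilibrium in which the players compute short summaries of their information and play the resulting classical game. Several questions remain.

\begin{itemize}
\item The exponent $c(m)$ given by our proof grows exponentially with $m$, and the bound in Theorem~\ref{thm:med} is far from polynomial. We do not know the correct rates.
\item Our lower bounds charge for worst-case time. Do they hold when the players pay for program size and only the time actually used?
\item Can the public random string be removed from Theorem~\ref{thm:poly}?
\item Transparency is sufficient for a bound on the exceptional prices, and Theorem~\ref{thm:tree} shows that some condition is needed. It would be interesting to characterize the classes of information structures that admit such a bound.
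\end{itemize}

\end{document}
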